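# Online Assortment under the Generalized Bertrand Game: A Tight Doubly Logarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platform with $n$ capacitated sellers and $m$ heterogeneous buyers who arrive one at a time and choose according to the multinomial logit model. Each buyer is irrevocably shown an assortment of sellers. Each seller then posts a single price, in an equilibrium of Etesami's generalized Bertrand game on the resulting bipartite graph. We ask how much of the best equilibrium revenue can be secured when this graph is built online. We give a randomized algorithm that knows the inventories but not $m$. Against an oblivious adversary, it is $\Omega(1/\ln\ln(n+m))$-competitive for arbitrary product qualities, and $\Omega(1/\ln\ln n)$-competitive when the qualities are at most polynomial in $n$. The guarantee compares the algorithm's worst correlated equilibrium with the benchmark's best one. Both bounds are optimal up to a constant factor, even for unit inventories and buyers drawn independently from a known distribution. Finally, for qualities bounded above by a constant, the optimal ratio falls to $\Theta(1/\ln n)$ if the platform is deterministic or does not know the inventories.

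## I. Introduction

Many platforms decide which sellers a customer sees and leave the prices to the sellers. Often the two decisions are made at different times. A customer receives a shortlist of providers on joining, while a provider quotes one rate to all of its customers and adjusts that rate to the market. The platform therefore commits to each shortlist before the prices are determined.

Etesami [1] studied two models of such a platform. In his online model, the displayed sellers compete afresh for each buyer. In his offline model, the *generalized Bertrand game*, all buyers are present together, and each seller posts one price for everyone who sees it. We ask a question that lies between the two: *can the generalized Bertrand game be assembled online without losing much equilibrium revenue?*

The difficulty comes from the inventories. If many sellers share many buyers and all of them sell out, they can sustain prices of order $\ln n$. Sellers with spare inventory undercut each other instead, and prices can fall to a constant. Whether it is good to display a seller now thus depends on whether later buyers will exhaust its inventory. We show that the cost of this uncertainty is unbounded, but only doubly logarithmic for a randomized platform that knows the inventories.

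### A. Related Work

The closest work is [1], which builds on the single-buyer model of Zheng and Srikant [2]. For per-buyer pricing, it gives a constant competitive algorithm for homogeneous buyers and rules one out for heterogeneous buyers. That impossibility proof uses one seller and unbounded qualities. It does not apply here, since a lone seller should simply be shown to everyone. For the generalized game, [1] proves that pure equilibria exist under a consistency assumption, which holds if all qualities are at most $2.3$. For consistent markets with bounded nonnegative qualities, it also gives an offline $O(\ln m)$-approximation to the best partition into pools. Our benchmark is at least the revenue of that partition. However, our algorithm may use overlapping assortments, so it does not solve the partitioning problem.

Offline control of visibility under competitive prices was studied by Banerjee et al. [3] and by D'Amico-Wong et al. [4]. In online assortment [5], [6], prices are fixed or are chosen by the platform. We know of no earlier competitive analysis in which the objective is the revenue of a pricing game on the graph built by the algorithm.

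We borrow several ideas. Waiting for a random time with geometrically increasing probabilities is the "pick a winner" method of Awerbuch, Azar, Fiat, and Leighton [7]. Guessing a price level is the classify-and-randomly-select method [8]. Arranging online routines in a fixed order, so that each faces an oblivious input, appears in [9]. Displacing an edge only by a much heavier one appears in [10]. Our bounds on equilibrium prices are monotonicity arguments in the spirit of [11], and our analysis of displaying every seller is a smoothness argument [12]. The new steps are a decomposition of equilibrium revenue, a bound on the damage done by sellers who fail to sell out, and the matching impossibility results.

### B. Contributions and Organization

Section II defines the problem. Section III shows that no algorithm is better than $O(1/\ln\ln n)$-competitive, and that the bound becomes $O(1/\ln n)$ without randomization or without knowledge of the inventories. For bounded qualities, displaying every seller attains the latter order, and Section IV attains the former. Section V treats arbitrary qualities and obtains the ratio $\Omega(1/\ln\ln(n+\min\{m,\bar\theta\}))$, where $\bar\theta\ge1$ bounds the qualities from above. We conclude in Section VI. The proofs of three preliminary lemmas are in Appendix I.

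## II. Problem Formulation

There are $n\ge3$ sellers, and seller $i\in[n]$ has an integer inventory $c_i\ge1$. Buyer $k\in[m]$ assigns a quality $\theta_{ik}\in\mathbb R\cup\{-\infty\}$ to the item of seller $i$. The seller is *visible* to the buyer if $\theta_{ik}>-\infty$. We write
$$c(I)=\sum_{i\in I}c_i,\qquad \bar\theta=\max\{1,\max_{i,k}\theta_{ik}\}.$$

### A. Sellers' Demands, Revenues, and Equilibria

Let $\boldsymbol S=(S_1,\dots,S_m)$, where the assortment $S_k$ consists of sellers visible to buyer $k$. At prices $\boldsymbol p\ge0$, buyer $k$ demands item $i\in S_k$ with probability
$$q_{ik}(\boldsymbol p)=\frac{e^{\theta_{ik}-p_i}}{1+\sum_{j\in S_k}e^{\theta_{jk}-p_j}},$$
and $q_{ik}=0$ for $i\notin S_k$. The total demand $D_i=\sum_kq_{ik}$ is nonincreasing in $p_i$ and nondecreasing in every other price. As in [1], seller $i$ has utility
$$U_i(\boldsymbol p)=p_i\min\{D_i(\boldsymbol p),c_i\}.$$

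To avoid assumptions for the existence of pure equilibria, we use correlated equilibria. An *equilibrium* is a random price vector such that no seller $i$ gains in expectation by replacing $p_i$ with a measurable function of $p_i$. This includes all pure and mixed Nash equilibria. A seller who is never displayed affects nobody, and by convention posts the price $1$.

Direct differentiation gives
$$\frac{\partial (p_iD_i)}{\partial p_i}=\sum_kq_{ik}\big(1-p_i(1-q_{ik})\big).\tag{1}$$
Hence the utility of a displayed seller is strictly increasing for $p_i\le1$, so all equilibrium prices are at least $1$ almost surely. It is decreasing for $p_i\ge2+\bar\theta+\ln m$, so prices may be restricted to a compact interval. A game with finitely many players, compact intervals as strategy sets, and continuous payoffs has a mixed Nash equilibrium [13]. Thus equilibria always exist. We let $R^-(\boldsymbol S)$ and $R^+(\boldsymbol S)$ be the infimum and supremum of $\mathbb E[\sum_iU_i]$ over all equilibria.

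For any $\boldsymbol S$ and any $\boldsymbol p\ge1$, define the sales $x_{ik}=q_{ik}\min\{1,c_i/D_i\}$, with $x_{ik}=0$ if $D_i=0$. We call $(\boldsymbol p,\boldsymbol x)$ an *outcome*. Its revenue is $\sum_{i,k}p_ix_{ik}$, and
$$x_{ik}\le\frac{e^{\theta_{ik}-p_i}}{1+e^{\theta_{ik}-p_i}},\qquad \sum_ix_{ik}\le1,\qquad\sum_kx_{ik}=\min\{D_i,c_i\}.\tag{2}$$

**Example 1.** Let $m\ge16$ be even and let all qualities be $0$. Show the same $m/2$ sellers with unit inventory to every buyer. At the common price $\ln(m/2)$, each seller has demand exactly $1$. A lower price cannot increase its sales, and a higher price is unprofitable by (1). This is therefore an equilibrium, with revenue $\frac m2\ln\frac m2$. If $m$ further sellers with inventory $m+1$ are also shown to everyone, Lemma 2 below shows that every equilibrium has revenue at most $4m$.

### B. Online Optimization for the Platform

The platform knows $n$ and the inventories. When buyer $k$ arrives, it observes $(\theta_{ik})_{i\in[n]}$ and irrevocably chooses $S_k$. It knows neither $m$ nor $\bar\theta$. The input is fixed before the platform's random choices are made. The benchmark is
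$$\mathrm{OPT}=\max_{\boldsymbol S}R^+(\boldsymbol S).$$

**Definition 1.** An online algorithm is *$\alpha$-competitive* on a class of instances if its assortments satisfy $\mathbb E[R^-(\boldsymbol S)]\ge\alpha\,\mathrm{OPT}$ on every instance in the class.

Our algorithms do not use $m$, so their guarantees also hold for the market formed by each prefix of the buyers.

## III. Preliminary Results

We begin with a floor and a ceiling on equilibrium prices. The lemmas of this section are proved in Appendix I.

**Lemma 1.** For every $\boldsymbol S$ there is a vector of *floor prices* $\boldsymbol f\ge1$ such that:

1. $D_i(\boldsymbol f)\le c_i$ for every $i$, with equality if $f_i>1$;
2. in every equilibrium, seller $i$ has expected utility at least $U_i(z,\boldsymbol f_{-i})$ for every $z\ge0$.

In particular, a seller with $f_i>1$ earns at least $f_ic_i$.

**Lemma 2.** Suppose all qualities are in $\{0,-\infty\}$. For every $\boldsymbol S$ and every equilibrium, there is a set $X$ of sellers with $c(X)\le m$ such that the expected revenue is at most
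$$3m+\sum_{k=1}^m\ln\frac{1+|S_k|}{1+|S_k\setminus X|}.\tag{3}$$

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all sufficiently large $n$, even if $m\le n$ and all qualities are in $\{0,-\infty\}$.

(a) No online algorithm has competitive ratio above $C/\ln\ln n$. This holds for the ratio of expected revenues even if inventories are $1$, $m$ is known, and the buyers are i.i.d. from a known distribution.

(b) No deterministic online algorithm has competitive ratio above $C/\ln n$.

(c) No algorithm that is not given the inventories has competitive ratio above $C/\ln n$.

These bounds remain valid if the algorithm is credited with $R^+$ and the benchmark only with $R^-$.

*Proof.* Let $m\ge16$ be even. Call an instance *good* if some $m/2$ sellers with unit inventory are visible to all buyers. Display exactly these sellers to everyone, and let $W$ be the sum of $e^{-f_i}$ over them. Lemma 1 gives $mW/(1+W)\le m/2$, so $W\le1$. Then $1\ge D_i(\boldsymbol f)\ge me^{-f_i}/2$, so $f_i\ge\ln(m/2)>1$. A good instance therefore has assortments with $R^-\ge\frac m2\ln\frac m2$.

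In each part we construct an instance that is good with probability at least $1/2$ and on which the algorithm has $\mathbb E[R^+]\le5m$. The ratio is then at most $20/\ln(m/2)$. If $Z$ is binomial with parameters $K$ and $\gamma$, then $\mathbb E[\frac{1+K}{1+Z}]=(1-(1-\gamma)^{K+1})/\gamma$, so Jensen's inequality gives
$$\mathbb E\Big[\ln\frac{1+K}{1+Z}\Big]\le\ln\frac1\gamma.\tag{4}$$

(a) Let $m$ be the largest even integer with $m^{m+1}\le n$, so that $\ln m=(1-o(1))\ln\ln n$. Let all inventories be $1$, and make each seller visible to each buyer independently with probability $1/m$. The number of sellers visible to everyone is binomial with mean at least $m$. By Chebyshev's inequality, the instance is good with probability at least $1-4/m$.

Let $Z_k$ be the set of sellers in $S_k$ that are visible to no later buyer. These sets are disjoint. For every set $X$,
$$1+|Z_k|\le(1+|S_k\setminus X|)(1+|Z_k\cap X|).$$
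For the set $X$ of Lemma 2 we have $\sum_k\ln(1+|Z_k\cap X|)\le|X|\le m$. Hence
$$R^+(\boldsymbol S)\le4m+\sum_k\ln\frac{1+|S_k|}{1+|Z_k|}.$$
Given $S_k$, the size of $Z_k$ is binomial with success probability $(1-1/m)^{m-k}\ge1/e$. Now (4) gives $\mathbb E[R^+]\le5m$.

(b) Let $m$ be the largest even integer with $3m^2\le n$, and let all inventories be $1$. Each buyer sees all sellers that have not yet been removed. Whenever the algorithm chooses $|S_k|\le2m$, remove the sellers in $S_k$. Since the algorithm is deterministic, this defines a fixed input. At most $2m^2$ sellers are removed, so the instance is good.

A term of (3) with $|S_k|>2m$ is at most $\ln2$. Every other term is at most $\ln(1+|S_k\cap X|)$, and the assortments in these terms are disjoint. Thus $R^+\le3m+m\ln2+m\le5m$.

(c) Let $m$ be the largest even integer not exceeding $n$, and let all qualities be $0$. Choose each $c_i$ independently and uniformly from $\{1,m+1\}$. The instance is good with probability at least $1/2$. The set $X$ contains no seller with inventory $m+1$. The assortments are independent of the inventories, so the number of such sellers in $S_k$ is binomial with success probability $1/2$. By (3) and (4), $\mathbb E[R^+]\le(3+\ln2)m$. ∎

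### A. Displaying Every Seller

Let $R_{\rm all}$ be the value of $R^-$ when every buyer is shown all visible sellers.

**Lemma 3.** There is a set $B$ of buyers with $|B|\le2R_{\rm all}$ such that every outcome, for any assortments, satisfies $\sum_{k\notin B}\sum_ip_ix_{ik}\le2R_{\rm all}$.

**Corollary 1.** Displaying all visible sellers is $\frac1{2(\bar\theta+\ln n+2)}$-competitive. Hence parts (b) and (c) of Theorem 1 are tight when $\bar\theta$ is bounded by a constant.

*Proof.* Put $t=\bar\theta+\ln n$. By (2), each buyer contributes at most
$$t+\sum_i(p_i-t)^+e^{\bar\theta-p_i}\le t+ne^{\bar\theta-t}=t+1$$
to the revenue of an outcome. Lemma 3 gives $\mathrm{OPT}\le2R_{\rm all}(t+2)$. ∎

## IV. A Competitive Algorithm for Bounded Qualities

The main routine tries to make sellers sell out at a target price $\rho$. It withholds a seller while a random number of blocks of demand go by, and then displays it for one block. The random delay makes an unfinished block less likely than a finished one. We will show that a seller with an unfinished block does damage at most proportional to its own inventory.

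For an integer $h\ge1$, let $\mathcal D_h$ be the distribution on $\{1,\dots,h\}$ with $\mathbb P(J\le j)=(2/3)^{h-j}$. It satisfies
$$\mathbb P(J=1)=(2/3)^{h-1},\qquad\mathbb P(J=b)\le\tfrac12\,\mathbb P(J<b)\quad\text{for all }b\ge2.\tag{5}$$
Set
$$H=\lceil30\ln n\rceil,\qquad\delta=(2/3)^{H-1},\qquad\rho_0=\lceil3\ln(56(H+1))\rceil,$$
and let $\mathcal P=\{\rho_0(3/2)^j:j=0,\dots,\rho_0\}$. Both $\rho_0$ and $|\mathcal P|=\rho_0+1$ are $O(\ln\ln n)$. Also, $H\ge33$ and $23\le\rho_0\le H-1$.

> **Algorithm 1: Selling out at a target price $\rho\in\mathcal P$.**
>
> Let $y_{ik}=e^{\theta_{ik}-\rho}$ if $\theta_{ik}\le\rho$, and $y_{ik}=0$ otherwise. Draw $J_1,\dots,J_n$ independently from $\mathcal D_H$.
>
> When buyer $k$ arrives, start with $S_k=\emptyset$ and scan the sellers $i=1,\dots,n$.
>
> 1. Call $k$ *open to $i$* if $y_{ik}>0$ and currently $\sum_{j\in S_k}y_{jk}<1$.
> 2. The buyers open to $i$ are grouped, in order of arrival, into blocks numbered $1,2,\dots$. A block is *completed* as soon as its total weight $\sum y_{ik}$ reaches $6c_i$.
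> 3. Add $i$ to $S_k$ if $k$ is open to $i$ and falls in block $J_i+1$.

Since $y_{ik}\le1\le c_i$, every block of seller $i$ has weight below $7c_i$. The final *load* $\lambda_k=\sum_{i\in S_k}y_{ik}$ of every buyer is below $2$. Let $R_\rho$ be the value of $\mathbb E[R^-]$ for Algorithm 1.

**Definition 2.** Let $V_\rho$ be the largest $c(I)$ over the sets $I\subseteq[n]$ for which there are numbers $x_{ik}$ with
$$0\le x_{ik}\le e^{-\rho/3}y_{ik},\qquad\sum_{i\in I}x_{ik}\le1\ \ (k\in[m]),\qquad\sum_kx_{ik}\ge c_i/4\ \ (i\in I).$$

**Lemma 4.** For every $\rho\in\mathcal P$, we have $\rho V_\rho\le171R_\rho+228\,n\delta\,\mathrm{OPT}$.

*Proof.* Let $b_i$ be the final number of completed blocks of seller $i$. Put $F=\{i:J_i<b_i\}$ and $G=\{i:J_i=b_i\}$. Sellers in $F$ are displayed for a completed block, and sellers outside $F\cup G$ are never displayed.

*Step 1: Equilibrium revenue.* Let $\boldsymbol f$ be the floor prices of the assortments produced, and let $A=\{i\in F\cup G:f_i<\rho\}$. For $i\in S_k$, the weight $e^{\theta_{ik}-f_i}=y_{ik}e^{\rho-f_i}$ is at least $y_{ik}$ if $i\in A$ and at most $y_{ik}$ otherwise. Hence
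$$\sum_{i\in A}q_{ik}(\boldsymbol f)\ge\frac{\sum_{i\in A\cap S_k}y_{ik}}{1+\lambda_k}\ge\frac13\sum_{i\in A\cap S_k}y_{ik}.$$
Summing over $k$ gives $c(A)\ge\sum_{i\in A}D_i(\boldsymbol f)\ge2c(A\cap F)$. Therefore $c(A\cap F)\le c(A\cap G)\le c(G)$. By Lemma 1, each $i\in F\setminus A$ earns at least $\rho c_i$, so
$$R^-(\boldsymbol S)\ge\rho\big(c(F)-c(G)\big).\tag{6}$$

*Step 2: Comparison with $V_\rho$.* Take $I$ and $\boldsymbol x$ as in Definition 2, and let $i\in I\setminus F$. Then $b_i\le H$, so the sum of $x_{ik}$ over the buyers open to $i$ is at most
$$e^{-\rho/3}\cdot7(H+1)c_i\le c_i/8.$$
Every other buyer with $x_{ik}>0$ has $\lambda_k\ge1$, and these buyers carry at least $c_i/8$ of $\sum_kx_{ik}$. Thus
$$\tfrac18c(I\setminus F)\le|\{k:\lambda_k\ge1\}|\le\sum_k\lambda_k\le7c(F\cup G).$$
Consequently, for every realization of the delays,
$$V_\rho\le57\big(c(F)+c(G)\big).\tag{7}$$

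*Step 3: Unfinished blocks.* The number $b_i$ depends only on the input and on $J_1,\dots,J_{i-1}$, so it is independent of $J_i$. By (5),
$$\mathbb P(i\in G)\le\tfrac12\mathbb P(i\in F)+\delta\,\mathbb P(b_i=1).$$
If $\mathbb P(b_i=1)>0$, then $\sum_ky_{ik}\ge6c_i$. Displayed alone to all buyers who see it, seller $i$ would then have demand at least $\sum_ky_{ik}/2\ge c_i$ at price $\rho$. So in that case $\rho c_i\le\mathrm{OPT}$. It follows that
$$\rho\,\mathbb E\big[c(G)-\tfrac12c(F)\big]\le n\delta\,\mathrm{OPT}.$$
Finally,
$$c(F)-c(G)=\tfrac13\big(c(F)+c(G)\big)-\tfrac43\big(c(G)-\tfrac12c(F)\big).$$
Together with (6) and (7), this gives $R_\rho\ge\rho V_\rho/171-\frac43n\delta\,\mathrm{OPT}$. ∎

We next show that most of the revenue earned at high prices is explained either by scarcity or by high qualities.

**Definition 3.** In an outcome, the pair $(i,k)$ is *premium* if $p_i\ge4$ and $\theta_{ik}\ge p_i/2$. Let $\Pi$ be the supremum, over all outcomes, of the revenue from premium pairs.

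**Lemma 5.** For arbitrary qualities,
$$\mathrm{OPT}\le2\Pi+(3\rho_0+14)R_{\rm all}+\sum_{\rho\in\mathcal P}2\rho V_\rho.$$

*Proof.* Fix any assortments and any equilibrium, and consider the random outcome it induces. Premium pairs contribute at most $\Pi$. Put $P=4\rho_0/3$ and
$$Q_i=\sum_kx_{ik},\qquad Y_i=\sum_{k:\,\theta_{ik}<p_i/2}x_{ik}.$$
If $p_i\ge P$, then $Y_i$ is exactly the quantity of non-premium sales of seller $i$. We assign the non-premium revenue of each seller to the first of the following cases that applies.

**Case I:** $p_i<P$ or $p_i\ge4\ln n$. Prices below $P$ contribute at most $P$ per buyer. Every other non-premium pair in this case has
$$p_ix_{ik}\le p_ie^{-p_i/2}\le2e^{-p_i/4}\le2/n.$$
Each buyer therefore contributes at most $P+2$. By Lemma 3, the total is at most $(2P+6)R_{\rm all}$.

**Case II:** $Y_i\ge c_i/4$. Since $(3/2)^{\rho_0}\ge H$, the intervals $[4\rho/3,2\rho)$ with $\rho\in\mathcal P$ cover $[P,4\ln n)$. Let $I$ be the set of sellers in this case whose price lies in the interval for $\rho$. Their non-premium pairs satisfy $\theta_{ik}<\rho$ and $x_{ik}\le e^{\theta_{ik}-p_i}\le e^{-\rho/3}y_{ik}$. So $c(I)\le V_\rho$, and these sellers earn at most $2\rho V_\rho$.

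**Case III:** $D_i\ge c_i/2$. Here $Y_i<c_i/4$ and $Q_i\ge c_i/2$. The seller's premium sales exceed $Y_i$, so this case contributes at most $\Pi$.

**Case IV:** $D_i<c_i/2$. Consider the deviation in which seller $i$ lowers its price by $1$ whenever $p_i\ge P$. This changes $q_{ik}$ to $eq_{ik}/(1+(e-1)q_{ik})$. A non-premium pair has $q_{ik}\le e^{-p_i/2}\le e^{-2}$, so its demand at least doubles.

The seller's sales never decrease under this deviation. When $D_i<c_i/2$, they increase by at least $Y_i$, because $D_i+Y_i<c_i$. The equilibrium condition therefore gives
$$\mathbb E\big[(p_i-1)Y_i\,\mathbf 1\{p_i\ge P,\ D_i<c_i/2\}\big]\le\mathbb E[Q_i].$$
All prices are at least $1$, so Lemma 3 gives $\sum_iQ_i\le|B|+2R_{\rm all}\le4R_{\rm all}$. Since $p_i\le2(p_i-1)$ in this case, it contributes at most $8R_{\rm all}$ in expectation.

Adding the contributions and using $2P\le3\rho_0$ proves the lemma. ∎

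For $H\ge33$ we have $456(\rho_0+1)n\delta\le684He^{H/30}(2/3)^H\le1/2$. Lemmas 4 and 5 thus imply, for arbitrary qualities,
$$\mathrm{OPT}\le4\Pi+(6\rho_0+28)R_{\rm all}+684\sum_{\rho\in\mathcal P}R_\rho.\tag{8}$$

**Theorem 2.** Consider the algorithm that displays all visible sellers with probability $1/2$, and otherwise runs Algorithm 1 with a uniformly random $\rho\in\mathcal P$. It uses $O(n)$ operations per buyer and is $\Omega(1/(\bar\theta+\ln\ln n))$-competitive.

*Proof.* Premium pairs have $p_i\le2\bar\theta$, so Lemma 3 gives $\Pi\le(2+4\bar\theta)R_{\rm all}$. The algorithm earns
$$\frac12R_{\rm all}+\frac1{2(\rho_0+1)}\sum_{\rho\in\mathcal P}R_\rho.$$
The claim follows from (8). ∎

## V. Heterogeneous Buyers with Arbitrary Qualities

It remains to collect the premium revenue when qualities are large. For this purpose each buyer is shown at most one seller. The difficulty is that a seller can use only one price, and its best price is not known in advance.

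We let the platform run an auction for each buyer on the sellers' behalf. The bids are only bookkeeping. They are arranged so that, in expectation, a constant fraction of a seller's total bids is matched by the value of one block of buyers at one price.

For integers $r\ge0$, let $h(r)=1+\lceil8\ln(r+1)\rceil$. For $r\ge1$,
$$(2/3)^{h(r)-1}\le(r+1)^{-3},\qquad h(r)\le4(r+1).\tag{9}$$

> **Algorithm 2: Bidding for exclusive display.**
>
> Each seller $i$ keeps a list $L_{i\ell}$, initially empty, for every integer level $\ell\ge1$. For every integer $d\ge0$, the positions in this list are divided into consecutive blocks of size $2^d$. These blocks have *scale* $\ell+d$.
>
> One block is *marked* for each $(i,\ell,d)$. If $d=0$, it is the first block. If $d\ge1$, it is block $J_{i\ell d}+1$, where $J_{i\ell d}$ is drawn independently from $\mathcal D_{h(\min\{\ell,d\})}$.
>
> At each scale, seller $i$ *chooses* the first of its marked blocks to receive a buyer, breaking ties toward smaller $\ell$.
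>
> When buyer $k$ arrives, set $\beta_k=0$ and scan the sellers $i=1,\dots,n$.
>
> 1. Call $\ell$ *eligible* for $(i,k)$ if $200\beta_k\le2^\ell\le\theta_{ik}$. For each eligible $\ell$ with $|L_{i\ell}|<c_i$, append $k$ to $L_{i\ell}$.
> 2. If $k$ has entered a chosen block of $i$, then $i$ *bids* $2^\ell$, where $\ell$ is the largest level of such a block. Set $\beta_k$ to this bid.
>
> Show buyer $k$ only the last seller who bid, if any.

Only pairs with $2^\ell\le\bar\theta$ and $2^d\le m$ ever matter. Drawing the delays when they are first needed gives a polynomial-time implementation. Let $R_{\rm bid}$ be the value of $\mathbb E[R^-]$ for Algorithm 2.

A block is *complete* if all its positions are filled at the end. Let $M_i$ be the largest $2^s$ such that seller $i$ chooses a complete block at scale $s$, with $M_i=0$ if there is none. Let $T_i$ be the sum of $2^s$ over all scales at which it chooses a block. Put $h^*=h(\lfloor\log_2\min\{m,\bar\theta\}\rfloor)$.

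**Lemma 6.** For every seller $i$,
$$\mathbb E\big[\max_\ell2^\ell|L_{i\ell}|\big]\le12h^*\,\mathbb E[M_i],\qquad\mathbb E[T_i]\le100\,\mathbb E[M_i].$$

*Proof.* The lists of seller $i$ depend only on the input and the delays of sellers $1,\dots,i-1$. Condition on those delays and drop the index $i$. For each nonempty list, put
$$N_\ell=|L_\ell|,\qquad d_\ell=\lfloor\log_2N_\ell\rfloor,\qquad r_\ell=\min\{\ell,d_\ell\}.$$
Let $C_s$ be the event that a complete block is chosen at scale $s$, and let $C'_s$ be the event that an incomplete one is chosen.

Fix $(\ell,d)$ and let $b=\lfloor N_\ell/2^d\rfloor$. An incomplete block of this pair can be chosen only if $d\ge1$ and $J_{\ell d}=b$, which requires $b\ge1$. If $b=1$, then $d=d_\ell$, and the probability is at most $(r_\ell+1)^{-3}$ by (9).

Suppose $b\ge2$, and fix all the other delays. If $J_{\ell d}=b$ causes the pair's marked block to be chosen, then so does every smaller value, because the block starts earlier. For each smaller value, the block is complete. Applying (5) and summing over the pairs of scale $s$ gives
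$$\mathbb P(C'_s)\le\tfrac12\mathbb P(C_s)+\varepsilon_s,\qquad\varepsilon_s=\sum_{\ell:\ d_\ell\ge1,\ \ell+d_\ell=s}(r_\ell+1)^{-3}.\tag{10}$$
Each value of $r_\ell$ occurs at most twice in this sum. Hence $\varepsilon_s\le2\sum_{r\ge1}(r+1)^{-3}<1/2$.

Now fix a nonempty list. Let $d\ge0$ be the largest integer with $2^d(h(r_\ell)+1)\le N_\ell$, and let $d=0$ if there is none. Since $\min\{\ell,d\}\le r_\ell$, the marked block of $(\ell,d)$ surely receives a buyer. Some block is therefore chosen at scale $s=\ell+d$, and (10) gives $\mathbb P(C_s)\ge1/3$. Also, $N_\ell<2^{d+1}(h(r_\ell)+1)\le2^{d+2}h(r_\ell)$. Thus
$$2^\ell N_\ell\le12h(r_\ell)\,\mathbb E[M].\tag{11}$$
Since $h(r_\ell)\le h^*$, the first claim follows.

For the second claim, note that $\sum_s2^s\mathbf 1\{C_s\}\le2M$. By (10),
$$\mathbb E[T]\le3\mathbb E[M]+\sum_{\ell:\,d_\ell\ge1}2^{\ell+d_\ell}(r_\ell+1)^{-3}.$$
Fix $r\ge1$. By (11), each level with $r_\ell=r$ has $2^{\ell+d_\ell}\le12h(r)\mathbb E[M]$. Apart from the level $\ell=r$, these levels all have $d_\ell=r$, so their values $2^{\ell+d_\ell}$ are distinct powers of two. The sum of $2^{\ell+d_\ell}$ over all levels with $r_\ell=r$ is thus at most $36h(r)\mathbb E[M]$. By (9),
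$$\mathbb E[T]\le\Big(3+144\sum_{r\ge1}(r+1)^{-2}\Big)\mathbb E[M]\le100\,\mathbb E[M].$$
Removing the conditioning completes the proof. ∎

**Lemma 7.** We have $\Pi\le16(12h^*+20000)R_{\rm bid}$.

*Proof.* The bids of seller $i$ sum to at most $T_i$. Each bid on a buyer is at least $200$ times the preceding one. So the losing bids sum to at most $\sum_iT_i/200$, and the final bids satisfy $\sum_k\beta_k\le\sum_iT_i$.

Consider the block that defines $M_i$, and let $\ell$ be its level. It has $M_i/2^\ell\le c_i$ buyers, and seller $i$ bid at least $2^\ell$ on each. Every such buyer that $i$ wins sees only $i$, and demands its item at price $2^\ell$ with probability at least $1/2$. Since the seller can always post this price,
$$R^-(\boldsymbol S)\ge\frac12\Big(\sum_iM_i-\frac1{200}\sum_iT_i\Big).$$
Lemma 6 then gives $R_{\rm bid}\ge\frac14\sum_i\mathbb E[M_i]$.

Now fix any outcome $(\boldsymbol p,\boldsymbol x)$. For $p_i\ge4$, let $\ell_i=\lfloor\log_2(p_i/2)\rfloor\ge1$. Then $p_i<4\cdot2^{\ell_i}$, and every premium pair has $2^{\ell_i}\le\theta_{ik}$.

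The sum of $x_{ik}$ over the buyers for which $\ell_i$ was eligible is at most both $c_i$ and the number of those buyers. It is therefore at most $|L_{i\ell_i}|$. Every other premium pair has $2^{\ell_i}<200\beta_k$, where $\beta_k$ is the final bid. Using $\sum_ix_{ik}\le1$, the premium revenue is at most
$$4\Big(\sum_i\max_\ell2^\ell|L_{i\ell}|+200\sum_k\beta_k\Big).$$
By Lemma 6, the expectation of this bound is at most $4(12h^*+20000)\sum_i\mathbb E[M_i]$. ∎

**Theorem 3.** Consider the hybrid algorithm that selects one of the following uniformly at random at the start:

- displaying all visible sellers;
- Algorithm 1 with a uniformly random $\rho\in\mathcal P$;
- Algorithm 2.

For arbitrary qualities and known inventories, it satisfies
$$\mathbb E[R^-(\boldsymbol S)]\ge\Omega\!\left(\frac1{\ln\ln(n+\min\{m,\bar\theta\})}\right)\mathrm{OPT},$$
with an absolute implied constant. Consequently, the optimal competitive ratio over all markets with $n+m\le N$ is $\Theta(1/\ln\ln N)$. For each fixed $a\ge1$, the optimal ratio over markets with $n$ sellers and $\min\{m,\bar\theta\}\le n^a$ is $\Theta(1/\ln\ln n)$.

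*Proof.* The hybrid algorithm earns
$$\frac13\Big(R_{\rm all}+\frac1{\rho_0+1}\sum_{\rho\in\mathcal P}R_\rho+R_{\rm bid}\Big).$$
By (8) and Lemma 7, OPT is at most $O(\rho_0+h^*)$ times this quantity. Both $\rho_0$ and $h^*$ are $O(\ln\ln(n+\min\{m,\bar\theta\}))$. The instances of Theorem 1(a) have $m\le n$ and $\bar\theta=1$, and they give the matching bounds. ∎

## VI. Conclusions

We determined the cost of building the generalized Bertrand game online, up to a constant factor and as a function of the number of participants. For a randomized platform that knows the inventories, the cost is doubly logarithmic. It has the same order for an oblivious adversary as for buyers drawn from a known distribution. For qualities bounded above by a constant, giving up either randomization or inventory information raises the cost to $\Theta(\ln n)$.

We have not optimized the constants, which are large. We also do not know whether the term $\min\{m,\bar\theta\}$ in Theorem 3 is necessary when both parameters are extremely large relative to $n$. Another direction is to determine the ratio when the platform may revise each assortment a bounded number of times.

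## Appendix I: Omitted Proofs

**Proof of Lemma 1.** Let $\mathcal F=\{\boldsymbol p\ge1:D_i(\boldsymbol p)\le c_i\text{ for all }i\}$. This set is closed, and it contains every vector whose coordinates are all sufficiently large. It is also closed under coordinatewise minimum: if $p_i\le p'_i$, then $D_i(\min\{\boldsymbol p,\boldsymbol p'\})\le D_i(\boldsymbol p)$. A minimizer $\boldsymbol f$ of $\sum_ip_i$ over $\mathcal F$ is therefore its least element.

Suppose $f_i>1$ and $D_i(\boldsymbol f)<c_i$. Lowering $f_i$ slightly keeps the vector in $\mathcal F$, since no other seller's demand increases. This contradiction proves part 1.

Given an equilibrium, let $\pi_i\ge1$ be the essential infimum of $p_i$. Suppose $D_i(\boldsymbol\pi)>c_i$. By continuity, some $z>\pi_i$ has $D_i(z,\boldsymbol\pi_{-i})\ge c_i$, and then $D_i(z,\boldsymbol p_{-i})\ge c_i$ almost surely. Replace $p_i$ with $\max\{p_i,z\}$. On the event $p_i<z$, which has positive probability, this raises the utility from at most $p_ic_i$ to $zc_i$. That contradicts equilibrium.

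Hence $\boldsymbol\pi\in\mathcal F$, so $\boldsymbol p\ge\boldsymbol f$ almost surely. Deviating to any constant price $z$ earns $\mathbb E[U_i(z,\boldsymbol p_{-i})]\ge U_i(z,\boldsymbol f_{-i})$, which proves part 2. ∎

**Proof of Lemma 2.** Let $g_i$ be the essential supremum of $p_i$. For $p_i\ge2$ we have $q_{ik}\le e^{-2}$. By (1), $p_iD_i$ is then strictly decreasing on $[2,\infty)$ for every displayed seller. So there is no $z\in[2,g_i)$ with $D_i(z,\boldsymbol p_{-i})\le c_i$ almost surely: otherwise, replacing $p_i$ with $\min\{p_i,z\}$ would be strictly profitable.

Taking $z=2+\ln m$ shows that every $g_i$ is finite. If $g_i>2$ and $D_i(\boldsymbol g)<c_i$, then $z$ slightly below $g_i$ gives a contradiction, because $D_i(z,\boldsymbol p_{-i})\le D_i(z,\boldsymbol g_{-i})$. The set $X=\{i:g_i>2\}$ therefore satisfies
$$c(X)\le\sum_iD_i(\boldsymbol g)\le m.$$

Fix a buyer $k$, and put $u=|S_k\setminus X|$ and $t=2+\ln\frac{1+|S_k|}{1+u}$. Sellers outside $X$ post prices at most $2$ almost surely, so $q_{ik}\le e^{2-p_i}/(1+u)$. Thus
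$$\sum_ip_iq_{ik}\le t+\sum_{i\in S_k}(p_i-t)^+\frac{e^{2-p_i}}{1+u}\le t+\frac{|S_k|e^{2-t}}{1+u}\le t+1.$$
Summing over $k$ proves (3). ∎

**Proof of Lemma 3.** Let $\boldsymbol f$, $q_{ik}$, $D_i$, and $U_i$ refer to the game in which all visible sellers are displayed. Put $B=\{k:\sum_je^{\theta_{jk}-f_j}\ge1\}$. Each buyer in $B$ has total demand at least $1/2$ at $\boldsymbol f$. By Lemma 1,
$$R_{\rm all}\ge\sum_if_iD_i(\boldsymbol f)\ge|B|/2.$$

Now let $(\boldsymbol p,\boldsymbol x)$ be an outcome for any assortments. For $k\notin B$, (2) gives
$$q_{ik}(p_i,\boldsymbol f_{-i})\ge\frac{e^{\theta_{ik}-p_i}}{2+e^{\theta_{ik}-p_i}}\ge\frac{x_{ik}}2.$$
Since $\sum_kx_{ik}\le c_i$, we obtain $U_i(p_i,\boldsymbol f_{-i})\ge\frac12p_i\sum_{k\notin B}x_{ik}$. Summing over $i$ and applying Lemma 1 completes the proof. ∎
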